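# Sharp Transfer Times for Cubic Nonlinear Schrödinger Dynamics on Rational and Irrational Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the defocusing cubic nonlinear Schrödinger equation on a fixed two-torus, with the aspect ratio entering as a parameter $\omega^2$ in the Laplacian. We ask how long a solution in one geometry approximately conserves the Hamiltonians of all the others. This is the case $s=1$ of a question about the directional energies $\||\partial_x|^s\psi\|_{L^2}^2$ and $\||\partial_y|^s\psi\|_{L^2}^2$. For data of size $\varepsilon$ in $H^s$, $1\le s\le2$, we determine their largest possible drift up to constants, both for rational $\omega^2$ and for $\omega^2=\sqrt2$. The shortest time in which they can change by a small fixed multiple of $\varepsilon^2$ has order $\varepsilon^{-2}$ in the first case and $\varepsilon^{-2-s}$ in the second. For almost every $\omega$ it is $\varepsilon^{-2-s+o(1)}$. For $\omega^2=\sqrt2$, the shortest time in which the $H^2$ norm can grow from $\varepsilon$ to $3\varepsilon/2$ has order $\varepsilon^{-4}$.

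## 1. Introduction

The cubic nonlinear Schrödinger (NLS) equation describes weakly nonlinear waves in optics, fluids and Bose–Einstein condensates. On a periodic domain it is also a basic model for the transfer of energy to high frequencies, as measured by Sobolev norms. On the square two-torus, Colliander, Keel, Staffilani, Takaoka and Tao [8] constructed solutions with arbitrarily large finite growth. A recent preprint of Chen [7] constructs infinite cascades.

When the squared aspect ratio $\omega^2$ is irrational, most resonances disappear. Staffilani and Wilson [15] used this to limit the spreading of energy on the time scale of the local theory. Hrabski, Pan, Staffilani and Wilson [12] obtained frequency barriers for band-limited data in $H^s$, $s>2$, and observed numerically that the cascade is slower. Giuliani and Guardia [11] proved growth by any factor for almost every $\omega$, without smallness in $H^s$. They also proved growth from small data for a null set of well-approximable $\omega$, with exponential time bounds on a subset of it. The stability theorems of Bernier and Camps [1] and of Camps and Staffilani [5] require high regularity and non-rectangular geometry, and [1] singles out Diophantine rectangular tori as an open case. To our knowledge, matching upper and lower bounds for the delay caused by irrationality were not known on any torus.

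Oguadimma, Obieke and Yu [13] place all geometries on one phase space and treat $\omega^2$ as an input to a neural operator. They compare $H^2$ growth for $\omega^2=1$ and $\omega^2=\sqrt2$, and test whether a network can infer the geometry from snapshots. In their formulation, a solution can be tested against the Hamiltonian of a *wrong* geometry. With

$$H_\omega(\psi)=\int_{\mathbb T^2}|\partial_x\psi|^2+\omega^2|\partial_y\psi|^2+\tfrac12|\psi|^4,$$

a solution in the geometry $\omega$ satisfies

$$H_{\omega'}(\psi(t))-H_{\omega'}(\psi_0)=(\omega'^2-\omega^2)\big(\|\partial_y\psi(t)\|_{L^2}^2-\|\partial_y\psi_0\|_{L^2}^2\big).\tag{1.1}$$

This suggests a question: *for how long does every small solution approximately conserve the Hamiltonians of all geometries at once?*

In this paper we answer this question and its analogue in $H^s$. For data of size $\varepsilon$ in $H^s$, $1\le s\le 2$, the shortest time in which a directional energy can change by a small fixed multiple of $\varepsilon^2$ is as follows.

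| Geometry | Transfer time | Reference |
|---|---|---|
| $\omega^2$ rational | $\asymp\varepsilon^{-2}$ | Theorem 4.3 |
| $\omega^2=\sqrt2$ | $\asymp\varepsilon^{-2-s}$ | Theorem 4.3 |
| almost every $\omega$ | $\varepsilon^{-2-s+o(1)}$ | Theorem 4.6 |

On the two tori of [13], the answers to the question are therefore $\varepsilon^{-2}$ and $\varepsilon^{-3}$. The stability bounds all follow from Theorem 3.2, which holds for every $\omega$, every $s\ge1$ and all small data. Theorem 4.5 gives the sharp time $\varepsilon^{-4}$ for the $H^2$ norm plotted in [13]. Its extremal datum reverses the ordering seen there: the norm grows by 60% on the irrational torus while remaining almost constant on the square torus.

The stability proof uses a quartic correction to the energy, in the normal-form tradition of Shatah [14]. The new ingredient is a quadrilinear estimate with no loss of derivatives or logarithms. The extremal solutions consist of three waves on a constant background, whose mass is tuned to cancel a small nonzero frequency mismatch.

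Several ideas in that construction come from earlier work. Three-wave interaction on a condensate is classical in physics [9], and amplitude tuning of non-resonant interactions appears in [4]. We remove the zero mode as Faou, Gauckler and Lubich [10] do. The use of rational approximations whose numerator and denominator both factor evenly is due to Blomer, Bourgain, Radziwiłł and Rudnick [2]; see also [6].

Section 2 fixes notation and recalls the results we use. Section 3 proves the drift estimate. Section 4 constructs the extremal solutions and proves the sharp bounds. Section 5 discusses their scope.

## 2. Preliminaries

### 2.1. Fourier Series and Function Spaces

We give $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ its normalized measure. For $k=(m,\ell)\in\mathbb Z^2$ let $\langle k\rangle=(1+m^2+\ell^2)^{1/2}$, and set

$$\|f\|_{H^s}^2=\sum_k\langle k\rangle^{2s}|\widehat f_k|^2,\qquad \|f\|_A=\sum_k|\widehat f_k|.$$

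The space $A$ is a Banach algebra. Exchanging $x$ and $y$ and rescaling time and amplitude, we may assume $\omega\ge1$. We write

$$(a,b)_\omega=a_1b_1+\omega^2a_2b_2,\qquad \lambda_k=|k|^2=(k,k)_\omega .$$

The distance from a real number $x$ to $\mathbb Z$ is $\|x\|_{\mathbb Z}$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $s$ and $\omega$.

### 2.2. The Model

We consider

$$i\partial_t\psi+\Delta_\omega\psi=|\psi|^2\psi,\qquad \psi(0)=\psi_0,\qquad \Delta_\omega=\partial_x^2+\omega^2\partial_y^2.\tag{2.1}$$

For $s\ge1$ this problem is globally well posed in $H^s$ and preserves smoothness [3]. It conserves $\|\psi\|_{L^2}^2$ and $H_\omega$. The nonlinearity couples the vertices $k,k+a,k+b,k+a+b$ of a parallelogram, with frequency mismatch

$$\Omega=\lambda_k-\lambda_{k+a}-\lambda_{k+b}+\lambda_{k+a+b}=2(a,b)_\omega.$$

**Definition 2.1.** For $s\ge1$, the *directional energies* are

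$$E_1(\psi)=\sum_k|m|^{2s}|\widehat\psi_k|^2,\qquad E_2(\psi)=\sum_k|\ell|^{2s}|\widehat\psi_k|^2 .$$

The *drift* is

$$D_{s,\omega}(\varepsilon,T)=\min\Big\{1,\ \varepsilon^{-2}\sup|E_i(\psi(t))-E_i(\psi_0)|\Big\},$$

where the supremum is over $i\in\{1,2\}$, $0\le t\le T$ and $\|\psi_0\|_{H^s}\le\varepsilon$. For $0<\kappa<1$, the *transfer time* is

$$T_{s,\omega}(\varepsilon,\kappa)=\inf\{T>0:D_{s,\omega}(\varepsilon,T)\ge\kappa\}.$$

Together with the mass, these energies control the Sobolev norm:

$$\|\psi\|_{L^2}^2+E_1+E_2\le\|\psi\|_{H^s}^2\le3^{s-1}\big(\|\psi\|_{L^2}^2+E_1+E_2\big).\tag{2.2}$$

### 2.3. Useful Estimates

**Lemma 2.2.** *Let $s\ge1$, and let $\psi$ be a smooth solution with $\|\psi_0\|_{H^1}\le\varepsilon$. If $\varepsilon$ is small, then for all $T>0$,*

$$\int_0^T\big\||\psi|^2\psi\big\|_{H^s}\,dt\lesssim\varepsilon^2(1+T)\sup_{[0,T]}\|\psi\|_{H^s}.$$

*Proof.* By [3, Theorem 1], $\|e^{it\Delta_\omega}f\|_{L^4([0,1]\times\mathbb T^2)}\lesssim\|f\|_{H^{1/4}}$. Since $W^{3/4,4}\subset L^\infty$, it follows that $\|e^{it\Delta_\omega}f\|_{L^4([0,1];L^\infty)}\lesssim\|f\|_{H^1}$. We also use the standard product estimate $\||\psi|^2\psi\|_{H^s}\lesssim\|\psi\|_{L^\infty}^2\|\psi\|_{H^s}$.

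The conservation laws give $\|\psi(t)\|_{H^1}\lesssim\varepsilon$ for all $t$. For an interval $I$ of length at most one, Duhamel's formula shows that $Z=\|\psi\|_{L^4(I;L^\infty)}$ satisfies $Z\lesssim\varepsilon+\varepsilon Z^2$. By continuity in the length of $I$, we get $Z\lesssim\varepsilon$. Now apply the product estimate and sum over unit intervals. ∎

### 2.4. Known Theoretical Results

For irrational $\omega^2$, the condition $\Omega=0$ forces $a_1b_1=a_2b_2=0$. The exactly resonant interactions therefore conserve $E_1$ and $E_2$. This observation underlies [15] and [12, Lemma 3.3 and Proposition 4.3].

The following result is needed only for Theorem 4.6.

**Theorem 2.3** ([2, Theorems 1.1 and 1.2, and §2.1]). *There is a set $\mathcal G$ of irrational numbers, of full measure in $[1,\infty)$, which contains every irrational $\sqrt r>1$ with $r\in\mathbb Q$ and has the following properties. Let $\omega^2\in\mathcal G$ and $\delta>0$.*

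1. *For all integers $q\ge1$, $\|q\omega^2\|_{\mathbb Z}\gtrsim_\delta q^{-1-\delta}$.*
2. *For all large $R$ there are $k,k'\in\mathbb Z^2$ with $|k|,|k'|\le R$ and $0<\lambda_k-\lambda_{k'}\lesssim_\delta R^{-2+\delta}$.*

## 3. Almost Conservation of the Directional Energies

Throughout this section $s\ge1$ and $\sigma=\min\{s,2\}$. The arithmetic of the torus enters through the function

$$\Theta(\eta)=\sup_{q\in\mathbb N}\ q^{-\sigma/2}\,\frac{\eta}{\eta+\|q\omega^2\|_{\mathbb Z}},\qquad 0<\eta\le2.$$

Always $\Theta\le1$, and $\Theta(\eta)\to0$ as $\eta\to0$ exactly when $\omega^2$ is irrational.

Suppose that $\|q\omega^2\|_{\mathbb Z}\ge\gamma q^{-\nu}$ for all $q\ge1$, with $\nu\ge1$. The fraction above is then at most $\min\{1,\eta q^\nu/\gamma\}\le(\eta q^\nu/\gamma)^{\sigma/(2\nu)}$, so

$$\Theta(\eta)\le(\eta/\gamma)^{\sigma/(2\nu)}.\tag{3.1}$$

For the quadratic irrational $\omega^2=\sqrt2$ we may take $\nu=1$.

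### 3.1. A Quadrilinear Estimate

Call a parallelogram *oblique* if $a_1b_1$ and $a_2b_2$ are not both zero. Let $N$ denote the largest value of $\langle\cdot\rangle$ at its four vertices.

**Lemma 3.1** (Quadrilinear estimate). *For $0<\eta\le2$,*

$$\sum_{\text{oblique}}\frac{|a||b|N^{2s-2}}{\eta+|(a,b)_\omega|}\,\big|\widehat f_1(k)\widehat f_2(k+a)\widehat f_3(k+b)\widehat f_4(k+a+b)\big|\lesssim\frac{\Theta(\eta)}{\eta}\prod_{j=1}^4\|f_j\|_{H^s}.$$

*Proof.* Taking $q=1$ shows that $\Theta(\eta)/\eta\ge2/5$. Any contribution bounded by $C\prod\|f_j\|_{H^s}$ is therefore acceptable.

The kernel is invariant under the eight relabellings of the parallelogram. After permuting the $f_j$, we may assume that $k$ is a shortest vertex and that $|b|\le|a|$. Every vertex $k+d$ then satisfies $|k|\le|k+d|$ and $|d|\le2|k+d|$, so

$$\langle k+d\rangle\asymp\langle k\rangle+|d|.\tag{3.2}$$

In particular $\langle k+a\rangle\asymp N\gtrsim|a|$ and $\langle k+b\rangle\gtrsim|b|\ge1$.

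**Sides far from orthogonal.** Suppose $|(a,b)_\omega|\ge|a||b|/2$. The kernel is at most $2N^{2s-2}$. Since $|b|+|a+b|\ge|a|$, (3.2) shows that one of $\langle k+b\rangle$ and $\langle k+a+b\rangle$ is also comparable to $N$. Hence the kernel is bounded by a constant times the product of the four weights $\langle\cdot\rangle^{s-1}$.

Let $\tilde f_j$ have Fourier coefficients $\langle k\rangle^{s-1}|\widehat f_j(k)|$. By Hölder's inequality and $H^1\subset L^4$, this part of the sum is

$$\lesssim\prod_j\|\tilde f_j\|_{L^4}\lesssim\prod_j\|f_j\|_{H^s}.$$

**Reduction to a fixed side.** In the remaining terms,

$$|a+b|^2\ge|a|^2+|b|^2-|a||b|\ge\tfrac34|a|^2,$$

so $\langle k+a+b\rangle\asymp N$. Put $\varphi_j(k)=\langle k\rangle^s|\widehat f_j(k)|$ and

$$F_a(k)=\varphi_1(k)\varphi_2(k+a),\qquad G_a(k)=\varphi_3(k)\varphi_4(k+a),\qquad \mathcal K_a(b)=\frac{|b|^{1-\sigma}}{|a|\,(\eta+|(a,b)_\omega|)}.$$

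The product of the four weights $\langle\cdot\rangle^s$ is $\gtrsim\langle k\rangle N^{2s}|b|^{\sigma}$. The remaining sum is therefore $\lesssim\sum_aS_a$, where

$$S_a=\sum_{k,b}\mathcal K_a(b)\,\frac{F_a(k)}{\langle k\rangle}\,G_a(k+b)$$

and $b$ runs over the vectors with $|b|\le|a|$ that give an oblique parallelogram. By Cauchy–Schwarz, $\sum_a\|F_a\|_{\ell^2}\|G_a\|_{\ell^2}\le\prod\|f_j\|_{H^s}$. It thus suffices to prove, uniformly in $a\neq0$, that

$$S_a\lesssim\eta^{-1}\Theta(\eta)\,\|F_a\|_{\ell^2}\|G_a\|_{\ell^2}.\tag{3.3}$$

**Large divisors.** Consider the $b$ with $|(a,b)_\omega|\ge1/4$. Choose $i$ with $|a_i|\gtrsim|a|$, and fix the other coordinate of $b$, for which there are $O(|a|)$ choices. As $b_i$ varies, $(a,b)_\omega$ runs through $O(|a|)$ terms of an arithmetic progression with step $\gtrsim|a|$ in absolute value. The sum of $|(a,b)_\omega|^{-1}$ over the terms under consideration is at most

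$$8+C|a|^{-1}\log(2|a|)\lesssim1.$$

Hence $\sum_b\mathcal K_a(b)\lesssim1$ on this set, and Cauchy–Schwarz in $k$ gives (3.3) for these terms.

**Small divisors.** Let $b,b'$ both have length at most $|a|$ and satisfy $|(a,b)_\omega|,|(a,b')_\omega|<1/4$. In the geometry of $(\cdot,\cdot)_\omega$, their components along $a$ are less than $1/(4|a|)$ in absolute value. The area they span is therefore

$$\omega|\det(b,b')|\le2\cdot\frac1{4|a|}\cdot|a|=\frac12.$$

The determinant is an integer, so it vanishes. All remaining $b$, if there are any, thus have the form $jb^0$ with one primitive vector $b^0$ and $1\le|j|\le J:=|a|/|b^0|$.

Put $q=|a_2b^0_2|$. If $q=0$, obliqueness would make $(a,b^0)_\omega$ a nonzero integer, which is impossible. Therefore

$$1\le q\le|a||b^0|,\qquad |(a,jb^0)_\omega|\ge|(a,b^0)_\omega|\ge\|q\omega^2\|_{\mathbb Z}.$$

Hölder's inequality gives $\sum_{1\le j\le J}j^{2-2\sigma}\le(\sum_{j\ge1} j^{-2})^{\sigma-1}J^{2-\sigma}\le2J^{2-\sigma}$. It follows that

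$$\sum_{1\le|j|\le J}\mathcal K_a(jb^0)^2\le\frac{4\,(|a||b^0|)^{-\sigma}}{(\eta+\|q\omega^2\|_{\mathbb Z})^2}\le\frac{4\,\Theta(\eta)^2}{\eta^2}.$$

Partition $\mathbb Z^2$ into the cosets $\mathcal R$ of $\mathbb Zb^0$. One coordinate is injective on each coset, so

$$\sum_{k\in\mathcal R}\langle k\rangle^{-2}\le\sum_{n\in\mathbb Z}(1+n^2)^{-1}<4.$$

Apply Cauchy–Schwarz first in $j$ and then in $k\in\mathcal R$. The contribution of $\mathcal R$ is at most

$$4\eta^{-1}\Theta(\eta)\,\|F_a\|_{\ell^2(\mathcal R)}\|G_a\|_{\ell^2(\mathcal R)}.$$

Summing over cosets with Cauchy–Schwarz proves (3.3). ∎

### 3.2. The Drift Estimate

Call $w:\mathbb Z\to\mathbb R$ *admissible* if

$$|w(n+1)-2w(n)+w(n-1)|\le(1+n^2)^{s-1}\qquad\text{for all }n.$$

Fix a coordinate $i\in\{1,2\}$ and put $E_w(\psi)=\sum_kw(k_i)|\widehat\psi_k|^2$. Both directional energies are constant multiples of such functionals.

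**Theorem 3.2** (Drift estimate). *Let $s\ge1$ and $\omega\ge1$. There are $\varepsilon_0,c,C>0$ with the following property. Suppose $\|\psi_0\|_{H^s}\le\varepsilon\le\varepsilon_0$, $T\ge1$, and*

$$\rho:=\varepsilon^2\,T\,\Theta(\varepsilon^2+T^{-1})\le c.$$

*Then for $0\le t\le T$ and every admissible $w$,*

$$\|\psi(t)\|_{H^s}\le C\varepsilon,\qquad |E_w(\psi(t))-E_w(\psi_0)|\le C\varepsilon^2\rho.$$

*Consequently $D_{s,\omega}(\varepsilon,T)\lesssim\min\{1,\rho\}$ for all $\varepsilon\le\varepsilon_0$ and $T\ge1$.*

*Proof.* By continuous dependence we may assume that $\psi$ is smooth. Put $\eta=\varepsilon^2+T^{-1}$.

**Energy identity.** Define

$$\Psi=\overline{\widehat\psi_k}\,\widehat\psi_{k+a}\,\widehat\psi_{k+b}\,\overline{\widehat\psi_{k+a+b}},\qquad \mu=w(k_i)-w(k_i+a_i)-w(k_i+b_i)+w(k_i+a_i+b_i).$$

Using (2.1) and symmetrizing, we get

$$\frac{d}{dt}E_w=2\operatorname{Im}\sum_{k,a,b}w(k_i)\Psi=\frac12\operatorname{Im}\sum_{k,a,b}\mu\Psi.$$

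Up to sign, $\mu$ is a sum of $|a_ib_i|$ second differences of $w$. They are centered between the smallest and largest $i$-th coordinates of the vertices. Hence $|\mu|\le|a_ib_i|N^{2s-2}$, and only oblique parallelograms contribute.

**Modified energy.** We have $\partial_t\Psi=i\Omega\Psi+\Psi'$. Here $\Psi'$ is the sum of the four expressions obtained from $\Psi$ by replacing one copy of $\psi$ with $-i|\psi|^2\psi$. Set

$$B=\frac12\operatorname{Im}\sum_{k,a,b}\frac{\mu\Psi}{\eta+i\Omega}.$$

Since $(\eta+i\Omega)\Psi=\partial_t\Psi+\eta\Psi-\Psi'$, we obtain

$$\frac d{dt}(E_w-B)=\eta B-\frac12\operatorname{Im}\sum_{k,a,b}\frac{\mu\Psi'}{\eta+i\Omega}.$$

Lemma 3.1 now gives

$$|B|\lesssim\frac{\Theta(\eta)}\eta\|\psi\|_{H^s}^4,\qquad \Big|\frac d{dt}(E_w-B)\Big|\lesssim\frac{\Theta(\eta)}\eta\Big(\eta\|\psi\|_{H^s}^4+\|\psi\|_{H^s}^3\big\||\psi|^2\psi\big\|_{H^s}\Big).$$

**Continuity argument.** Suppose $\|\psi\|_{H^s}^2\le3^s\varepsilon^2$ on $[0,t]$, where $t\le T$. By Lemma 2.2,

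$$|E_w(\psi(t))-E_w(\psi_0)|\lesssim\frac{\Theta(\eta)}\eta\big(\varepsilon^4+\eta\varepsilon^4T+\varepsilon^6T\big)=2\varepsilon^2\rho.$$

Apply this to $E_1$ and $E_2$. Conservation of mass and (2.2) give $\|\psi(t)\|_{H^s}^2\le3^{s-1}(1+C\rho)\varepsilon^2$. For small $c$ this improves the assumed bound, which therefore holds on all of $[0,T]$.

The last assertion follows because $D_{s,\omega}\le1$ covers the case $\rho>c$. ∎

**Remark 3.3.** For every irrational $\omega^2$, every $s\ge1$ and every $\kappa$, the theorem gives $\varepsilon^2T_{s,\omega}(\varepsilon,\kappa)\to\infty$ as $\varepsilon\to0$. Under the hypothesis of (3.1), it gives $T_{s,\omega}(\varepsilon,\kappa)\gtrsim\kappa\,\varepsilon^{-2-\sigma/\nu}$ for small $\varepsilon$.

**Remark 3.4** (Retained Fourier modes). Let $s=1$ and $\omega^2=\sqrt2$, and suppose $\widehat\psi_0$ is supported in $\Lambda_K=\{|m|,|\ell|\le K\}$. The weight $w(n)=\frac12(|n|-K)_+^2$ is admissible, and $w(m)+w(\ell)\gtrsim\langle k\rangle^2$ outside $\Lambda_{3K/2}$. Hence, uniformly in $K$,

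$$\sum_{k\notin\Lambda_{3K/2}}\langle k\rangle^2|\widehat\psi_k(t)|^2\lesssim\varepsilon^3+\varepsilon^5t.$$

Beyond the time range of Theorem 3.2, this bound follows from the conservation laws.

## 4. Extremal Solutions

In this section we show that the rates above are attained when $1\le s\le2$. We first construct solutions from a nearly orthogonal pair of frequencies, and then choose the pair according to the geometry.

### 4.1. Three Waves on a Constant Background

Let $a,b\in\mathbb Z^2\setminus\{0\}$ satisfy $|(a,b)_\omega|\le1/8$. Such vectors are linearly independent, since $|a||b|\ge1$. Put $L=\min\{|a|,|b|\}$ and $\mathcal T=\{a,b,a+b\}$. The functions

$$z_a(\tau)=z_b(\tau)=\operatorname{sech}\tau,\qquad z_{a+b}(\tau)=-i\tanh\tau$$

solve the classical three-wave system

$$iz_a'=z_{a+b}\overline{z_b},\qquad iz_b'=z_{a+b}\overline{z_a},\qquad iz_{a+b}'=z_az_b.\tag{4.1}$$

Given $0<M\le1/8$, $0<\beta\le\sqrt M/10$ and $\tau_0\ge0$, take

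$$\psi_0=r_0+\beta\sum_{k\in\mathcal T}z_k(\tau_0)e^{i(mx+\ell y)},\tag{4.2}$$

where $r_0>0$ is fixed by $\|\psi_0\|_{L^2}^2=M$. Define the coupling, the detuning and an error function by

$$g=2\beta\sqrt M,\qquad\theta=2(a,b)_\omega-M,\qquad \mathcal E(t)=\frac M{L^2}+\Big(\frac{M^2}{L^2}+\beta^2\Big)t+g|\theta|t^2.$$

**Lemma 4.1** (Three-wave approximation). *There are absolute constants $c_0,C_0>0$ such that, if $0\le gt\le3$ and $\mathcal E(t)\le c_0$, then*

$$\Big||\widehat\psi_k(t)|-\beta|z_k(\tau_0+gt)|\Big|\le C_0\,\beta\,\mathcal E(t),\qquad k\in\mathcal T.$$

*Proof.* Error terms that are functions are measured in $A$.

**Removal of the zero mode.** Write $\psi=e^{i\alpha(t)}(r(t)+v)$, where $r>0$ and $v=\beta V$ has mean zero. Initially $\|V\|_A\le3$. We work on an interval on which $\|V\|_A\le5$. There $r^2=M-\|v\|_{L^2}^2\ge3M/4$, so the decomposition is smooth. Equation (2.1) becomes

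$$-\dot\alpha(r+v)+i\dot r+i\partial_tv+\Delta_\omega v=r^3+r^2(2v+\bar v)+r(2|v|^2+v^2)+|v|^2v.$$

We have $r^2=M+O(\beta^2)$ and $r=\sqrt M+O(\beta)$. The real part of the mean of the equation gives $-\dot\alpha=M+O(\beta^2)$. Let $\Pi$ be the projection that removes the mean, and set

$$\mathcal L=i\partial_t+\Delta_\omega-M,\qquad Q(V)=\Pi\big(|V|^2+\tfrac12V^2\big).$$

Applying $\Pi$ and dividing by $\beta$, we find

$$\mathcal LV=M\overline V+gQ(V)+O(\beta^2).\tag{4.3}$$

**Approximate solution.** Put

$$e_k=e^{i(mx+\ell y-(\lambda_k+M)t)},\qquad V_0=\sum_{k\in\mathcal T}z_k(\tau_0+gt)\,e_k.$$

Then $\mathcal Le_k=0$, and

$$e_ae_b=e^{i\theta t}e_{a+b},\qquad e_{a+b}\overline{e_b}=e^{-i\theta t}e_a,\qquad e_{a+b}\overline{e_a}=e^{-i\theta t}e_b.$$

By (4.1), these three monomials contribute $\mathcal LV_0+O(g|\theta|t)$ to $gQ(V_0)$. Thus

$$M\overline{V_0}+gQ(V_0)=\mathcal LV_0+\sum_jp_j(t)\chi_j+O(g|\theta|t).\tag{4.4}$$

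Since $g\le M$, the coefficients satisfy $|p_j|\lesssim M$ and $|\dot p_j|\lesssim M^2$. The remaining monomials $\chi_j$ have mean zero and satisfy $\mathcal L\chi_j=\xi_j\chi_j$. They are listed below, with $k,k'\in\mathcal T$.

| $\chi_j$ | Range | $\xi_j$ |
|---|---|---|
| $\overline{e_k}$ | all $k$ | $-2\lambda_k-2M$ |
| $e_ke_{k'}$ | $\{k,k'\}\ne\{a,b\}$ | $M-2(k,k')_\omega$ |
| $e_k\overline{e_{k'}}$ | $k\in\{a,b\}$, $k'\ne k$ | $2(k-k',k')_\omega-M$ |

In the second row $(k,k')_\omega\ge L^2-1/8$, and in the third $(k-k',k')_\omega\le1/8-L^2$. So $\xi_j\le-L^2$ in every case. The corrector $V_1=\sum_jp_j\chi_j/\xi_j$ therefore satisfies

$$\|V_1\|_A\lesssim M/L^2,\qquad \mathcal LV_1=\sum_jp_j\chi_j+O(M^2/L^2).$$

**Error equation.** Let $W=V-V_0-V_1$. Then $\|W(0)\|_A\lesssim M/L^2$ and $\|Q(V)-Q(V_0)\|_A\lesssim\|W\|_A+M/L^2$. Equations (4.3) and (4.4) give

$$\|\mathcal LW-M\overline W\|_A\lesssim g\|W\|_A+M^2/L^2+\beta^2+g|\theta|t.$$

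For each $k\ne0$, the homogeneous equation $\mathcal LU=M\overline U$ conserves

$$\lambda_k\big(|\widehat U_k|^2+|\widehat U_{-k}|^2\big)+M\big|\widehat U_k+\overline{\widehat U_{-k}}\big|^2.$$

Since $\lambda_k\ge1$, its real-linear flow has norm at most $2$ on the mean-zero part of $A$, for all times. Duhamel's formula and Grönwall's inequality yield $\|W(t)\|_A\lesssim e^{Cgt}\mathcal E(t)$.

For $gt\le3$ we conclude that $\|V-V_0\|_A\le C_0\mathcal E(t)$. Take $c_0=1/C_0$. Since $\mathcal E$ is increasing, $\|V\|_A\le4$ up to the time in the statement. This closes the continuity argument and proves the lemma. ∎

Call the pair $a,b$ *$\Gamma$-balanced* if $|a|,|b|\le\Gamma L$ and $a_ib_i\ge L^2/\Gamma$ for some $i\in\{1,2\}$.

**Lemma 4.2** (Lower bound for the drift). *Let $1\le s\le2$ and $\Gamma\ge1$. There is $c_*\in(0,1/2]$, depending only on $s,\omega,\Gamma$, with the following property. Suppose that $\varepsilon\le c_*$, that $a,b$ is a $\Gamma$-balanced pair with $|(a,b)_\omega|\le1/8$, and that*

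$$\frac{\varepsilon^2}{\Gamma L^{2s}}\le M\le\frac{\varepsilon^2}2,\qquad\frac1{c_*}\le t\le\frac{L^s}{\varepsilon\sqrt M},\qquad|2(a,b)_\omega-M|\,t\le c_*.$$

*Then $D_{s,\omega}(\varepsilon,t)\ge c_*\,\varepsilon\sqrt M\,L^{-s}\,t$.*

*Proof.* Use (4.2) with $\tau_0=1$ and $\beta=\zeta\varepsilon L^{-s}$. If the constant $\zeta>0$ is small, then

$$\|\psi_0\|_{H^s}^2\le M+C\zeta^2\varepsilon^2\le\varepsilon^2,\qquad \beta/\sqrt M\le\zeta\sqrt\Gamma\le\tfrac1{10},\qquad gt\le2\zeta\le1.$$

Since $s\le2$,

$$\frac{\mathcal E(t)}{gt}=\frac{\sqrt M}{2\beta L^2}\Big(\frac1t+M\Big)+\frac\beta{2\sqrt M}+|\theta|t\le\frac{c_*}\zeta+\zeta\sqrt\Gamma+c_*.\tag{4.5}$$

Choosing first $\zeta$ and then $c_*$, we make this as small as we wish. In particular Lemma 4.1 applies.

In the coordinate $i$ given by the balance condition,

$$|a_i+b_i|^{2s}-|a_i|^{2s}-|b_i|^{2s}\ge(2a_ib_i)^s\gtrsim L^{2s}.$$

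The modes outside $\mathcal T$ contribute nothing to $E_i(\psi_0)$ and a nonnegative amount to $E_i(\psi(t))$. Lemma 4.1 and the identity $\operatorname{sech}^2=1-\tanh^2$ therefore give

$$E_i(\psi(t))-E_i(\psi_0)\ge\beta^2L^{2s}\Big(c\big[\tanh^2(1+gt)-\tanh^21\big]-C\mathcal E(t)\Big),$$

with $c,C$ independent of $\zeta$ and $c_*$. The square bracket is $\gtrsim gt$, and by (4.5) it absorbs the error. The increase is thus $\gtrsim\zeta^2\varepsilon^2gt$. Decreasing $c_*$ proves the claim. ∎

### 4.2. Rational Tori and the Torus $\omega^2=\sqrt2$

**Theorem 4.3** (Sharp drift). *Let $1\le s\le2$, and let $\omega^2$ be rational or equal to $\sqrt2$. There are $\varepsilon_0,T_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$,*

$$D_{s,\omega}(\varepsilon,T)\asymp\begin{cases}\min\{1,\ \varepsilon^2T\},&\omega^2\in\mathbb Q,\\[2pt]\min\{1,\ \varepsilon^2T^{1-s/2}+\varepsilon^{2+s}T\},&\omega^2=\sqrt2.\end{cases}$$

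*In particular, for each sufficiently small fixed $\kappa$, the transfer time has order $\varepsilon^{-2}$ in the first case and $\varepsilon^{-2-s}$ in the second, as $\varepsilon\to0$.*

*Proof.* The upper bounds follow from Theorem 3.2, using $\Theta\le1$ in the first case and (3.1) with $\nu=1$ in the second. For the lower bounds we apply Lemma 4.2 with a fixed $\Gamma\ge68$ and $T_0=1/c_*$. Note that $D_{s,\omega}$ is nondecreasing in $T$.

**Rational tori.** If $\omega^2=p/q$, take $a=(1,1)$ and $b=(p,-q)$, so that $(a,b)_\omega=0$. With $M=\varepsilon^2/2$ and $t=\min\{T,c_*\varepsilon^{-2}\}$, the lemma gives $D_{s,\omega}\gtrsim\varepsilon^2t$.

**Frequencies for $\omega^2=\sqrt2$.** For odd $n\ge1$ write $(1+\sqrt2)^n=X+Y\sqrt2$ with integers $X,Y$. Then $X^2=2Y^2-1$. Set

$$a=(2Y-1,\ X),\qquad b=(2Y+1,\ -2Y).\tag{4.6}$$

Since $4Y^2-1=X^2+2Y^2$,

$$(a,b)_\omega=4Y^2-1-2\sqrt2XY=(X-Y\sqrt2)^2=(1+\sqrt2)^{-2n}.$$

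For example, $n=3$ gives $a=(9,7)$, $b=(11,-10)$ and $(a,b)_\omega=99-70\sqrt2$.

These pairs are $\Gamma$-balanced with $\Gamma$ independent of $n$. Because $(1+\sqrt2)^4<34$, for every $0<h\le1/8$ one of them satisfies

$$h/34\le(a,b)_\omega\le h,\qquad L\asymp h^{-1/2}.\tag{4.7}$$

**Short times.** If $T\le c_*\varepsilon^{-2}$, take $h=c_*/(2T)$, $M=\varepsilon^2/2$ and $t=T$. Then $|\theta|t\le\max\{2h,M\}T\le c_*$ and $L\asymp T^{1/2}$. The lemma gives $D_{s,\omega}\gtrsim\varepsilon^2T^{1-s/2}$, which is the required bound in this range.

**Long times.** If $T\ge c_*\varepsilon^{-2}$, take $h=\varepsilon^2/4$ and tune the mass to $M=2(a,b)_\omega$. Then

$$\theta=0,\qquad \varepsilon^2/68\le M\le\varepsilon^2/2,\qquad L\asymp\varepsilon^{-1}.$$

With $t=\min\{T,L^s\varepsilon^{-2}\}$, the lemma gives $D_{s,\omega}\gtrsim\min\{1,\varepsilon^{2+s}T\}$, which is the required bound in this range. ∎

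We can now answer the question in the introduction.

**Corollary 4.4** (The Hamiltonian of a wrong geometry). *Let $\psi$ solve (2.1), and let $\omega'>0$. For all sufficiently small $\varepsilon$ and sufficiently large $T$,*

$$\sup_{\substack{\|\psi_0\|_{H^1}\le\varepsilon\\0\le t\le T}}|H_{\omega'}(\psi(t))-H_{\omega'}(\psi_0)|\asymp|\omega'^2-\omega^2|\cdot\begin{cases}\min\{\varepsilon^2,\ \varepsilon^4T\},&\omega^2\in\mathbb Q,\\[2pt]\min\{\varepsilon^2,\ \varepsilon^4\sqrt T+\varepsilon^5T\},&\omega^2=\sqrt2.\end{cases}$$

*Proof.* Take $s=1$. The conservation laws show that $E_1,E_2\lesssim\varepsilon^2$, and that $E_1+\omega^2E_2$ changes by $O(\varepsilon^4)$. For small $\varepsilon$ and large $T$, this last error is a small fraction of $\varepsilon^2D_{1,\omega}$ by Theorem 4.3. The largest change in $E_2$ is therefore comparable to $\varepsilon^2D_{1,\omega}$. Now use (1.1). ∎

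The standard $H^2$ norm contains the mixed weight $m^2\ell^2$, which exact resonances do not conserve. This weight can account for growth by a factor of at most $\sqrt2$. The next theorem determines the time needed to pass that level.

**Theorem 4.5** (Growth of the $H^2$ norm). *There are $c,C>0$ such that the following hold for all small $\varepsilon$.*

1. *If $\omega^2=\sqrt2$ and $\|\psi_0\|_{H^2}\le\varepsilon$, then for $0\le t\le c\varepsilon^{-4}$,*
$$\|\psi(t)\|_{H^2}^2\le2\varepsilon^2(1+C\varepsilon^2+C\varepsilon^4t).$$
2. *There are a datum with three Fourier modes and $\|\psi_0\|_{H^2}\le\varepsilon$, and a time $t_\varepsilon\le C\varepsilon^{-4}$, such that the solution for $\omega^2=\sqrt2$ satisfies $\|\psi(t_\varepsilon)\|_{H^2}\ge1.6\,\varepsilon$.*
3. *The solution for $\omega^2=1$ with the same datum satisfies $\|\psi(t)\|_{H^2}=\|\psi_0\|_{H^2}+O(\varepsilon^3)$ on $[0,t_\varepsilon]$.*

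*Thus, for $\omega^2=\sqrt2$ and fixed $G\in(\sqrt2,1.6]$, the shortest time in which the $H^2$ norm can grow from at most $\varepsilon$ to $G\varepsilon$ has order $\varepsilon^{-4}$.*

*Proof.* **Stability.** The function $w(n)=\frac12+2n^2+n^4$ is a constant multiple of an admissible weight for $s=2$, and

$$w(m)+w(\ell)\le\langle k\rangle^4\le2\big(w(m)+w(\ell)\big).$$

Apply Theorem 3.2 in both coordinates with $T=\max\{1,t\}$. By (3.1), $\rho\lesssim\varepsilon^2+\varepsilon^4t$, which gives part 1.

**Growth.** Take the pair (4.6) given by (4.7) with $h=\varepsilon^2/200$. Set $M=2(a,b)_\omega\le\varepsilon^2/100$ and $\tau_0=0$, and define $\beta$ by

$$\beta^2\big(\langle a\rangle^4+\langle b\rangle^4\big)=0.99\,\varepsilon^2.$$

The datum (4.2) has Fourier support $\{0,a,b\}$ and $H^2$ norm at most $\varepsilon$. We have $Y\asymp L\asymp\varepsilon^{-1}$, $\beta\asymp\varepsilon^3$, $g\asymp\varepsilon^4$ and $\theta=0$. At $t_\varepsilon=3/g$ this gives $\mathcal E(t_\varepsilon)=O(\varepsilon^2)$.

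Since $a+b=(4Y,X-2Y)$ and $X/Y\to\sqrt2$ as $\varepsilon\to0$,

$$\frac{\langle a+b\rangle^4}{\langle a\rangle^4+\langle b\rangle^4}\longrightarrow\frac{(22-4\sqrt2)^2}{6^2+8^2}>2.67.$$

Also $\tanh^23>0.99$. For small $\varepsilon$, Lemma 4.1 applied to the mode $a+b$ gives

$$\|\psi(t_\varepsilon)\|_{H^2}^2\ge2.67\cdot0.99^2\,\varepsilon^2>(1.6\,\varepsilon)^2.$$

**The same datum on the square torus.** For $\omega=1$ we repeat the proof of Lemma 4.1 with $V_0=e_a+e_b$, in the norm

$$\|f\|_*=\sum_k(1+|k|/Y)^2|\widehat f_k|.$$

The weight is even and submultiplicative, so the algebra property and the bound for the linear flow are unchanged. We use the bootstrap assumption $\|V\|_*\le\|V_0\|_*+1\lesssim1$. Under it, (4.3) holds because $\beta/\sqrt M\to0$.

Now $\mathcal LV_0=0$, and

$$Y^{-2}\lambda_a\to6,\qquad Y^{-2}\lambda_b\to8,\qquad Y^{-2}(a,b)_1\to4-2\sqrt2.$$

By the formulas for $\xi_j$, every monomial in $M\overline{V_0}+gQ(V_0)$, including $e_ae_b$, has $|\xi_j|\gtrsim Y^2$. All of them go into the corrector $V_1$, and there is no detuning error. For $gt\le3$ we obtain

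$$\|V-V_0\|_*\lesssim MY^{-2}+(M^2Y^{-2}+\beta^2)\,t\lesssim\varepsilon^2,$$

which closes the bootstrap. Hence $\|v-\beta V_0\|_{H^2}\lesssim\beta Y^2\varepsilon^2\lesssim\varepsilon^3$. Since $\|V_0\|_{H^2}$ is constant and $r=\sqrt M+O(\beta)$, part 3 follows. ∎

### 4.3. The Influence of the Aspect Ratio

The exponent found for $\omega^2=\sqrt2$ is the typical one.

**Theorem 4.6** (Almost every torus). *Let $1\le s\le2$, and let $\omega^2$ belong to the set $\mathcal G$ of Theorem 2.3. For each sufficiently small fixed $\kappa$,*

$$\lim_{\varepsilon\to0}\frac{\log T_{s,\omega}(\varepsilon,\kappa)}{\log(1/\varepsilon)}=2+s.$$

*Proof.* The lower limit is at least $2+s$ by Remark 3.3, since every $\nu>1$ is allowed. For the upper limit, fix a small $\delta>0$ and put $R=\varepsilon^{-1-3\delta}$.

**Factoring a spectral gap.** The gap in Theorem 2.3 equals

$$(m-m')(m+m')+\omega^2(\ell-\ell')(\ell+\ell').$$

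It lies in $(0,1)$ for large $R$, so the two products are nonzero and have opposite signs. We obtain positive integers $m_1\le m_2\le2R$ and $\ell_1\le\ell_2\le2R$ with

$$R^{-2-\delta}\lesssim_\delta(\ell_1\ell_2)^{-1-\delta/2}\lesssim_\delta|m_1m_2-\omega^2\ell_1\ell_2|\lesssim_\delta R^{-2+\delta}.$$

In particular $m_1m_2\asymp\ell_1\ell_2\gtrsim_\delta R^{2-2\delta}$.

**Balancing the factors.** The positive integers $u=\lfloor\sqrt{m_2/m_1}\rfloor$ and $v=\lfloor\sqrt{\ell_2/\ell_1}\rfloor$ are therefore $\lesssim_\delta R^\delta$. Set

$$a=(u^2v\,m_1,\ uv^2\ell_1),\qquad b=\pm(v\,m_2,\ -u\,\ell_2),$$

with the sign chosen so that $(a,b)_\omega=u^2v^2|m_1m_2-\omega^2\ell_1\ell_2|$.

All four coordinates have absolute value comparable to $uv\sqrt{m_1m_2}$, and one of the products $a_ib_i$ is positive. The pair is thus $\Gamma$-balanced with $\Gamma$ depending only on $\omega$. With $M=2(a,b)_\omega$ we have

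$$R^{1-\delta}\lesssim_\delta L\lesssim_\delta R^{1+2\delta},\qquad R^{-2-\delta}\lesssim_\delta M\lesssim_\delta R^{-2+5\delta}.$$

**The transfer time.** For small $\delta$ we have $(1+3\delta)(2-5\delta)>2$, so $M\le\varepsilon^2/2$ when $\varepsilon$ is small. The other hypotheses of Lemma 4.2 also hold, with $\theta=0$ and

$$t=\frac{L^s}{\varepsilon\sqrt M}=\varepsilon^{-2-s+O(\delta)}.$$

Hence $D_{s,\omega}(\varepsilon,t)\ge c_*$, where $c_*$ does not depend on $\delta$. Take $\kappa\le c_*$ and let $\delta\to0$. ∎

**Remark 4.7.** Irrationality alone does not give this exponent. If $\omega$ is a Liouville number with very good approximations $p/q$, take $a=(p,q)$, $b=\pm(p,-q)$ and $M=\varepsilon^2/2=2|p^2-\omega^2q^2|$. Then $L=\varepsilon^{-o(1)}$, and Lemma 4.2 gives a transfer time $\varepsilon^{-2-o(1)}$ along this sequence of $\varepsilon$.

## 5. Conclusion

For small data in $H^s$, $1\le s\le2$, passing from $\omega^2=1$ to $\omega^2=\sqrt2$ delays the earliest substantial change of the directional energies by a factor of order $\varepsilon^{-s}$. The transfer that attains this bound takes place at frequencies of order $\varepsilon^{-1}$, in a quartet whose mismatch equals the mass of the solution. A model that keeps only exact resonances misses it entirely. This bears on the resonance-aware architectures proposed in [13], since the relevant quartets depend on the mass of the input as well as on the dispersion relation.

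The theorems concern the worst case over a small ball. They do not describe the order-one random-phase data used in [12, 13], and typical small data may transfer energy more slowly than our tuned examples. For $s>2$ and $\omega^2=\sqrt2$, Theorem 3.2 gives stability for times of order $\varepsilon^{-4}$, but we have not shown that this is optimal. We also do not know whether arbitrarily large factors of $H^2$ growth occur on that time scale.
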